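# The complexity of min–max stochastic queue location: An algorithm and a matching lower bound

Claude

*Autonomous unpublished manuscript*

The min–max stochastic queue location problem asks where to place one server that answers Poisson calls from $n$ points in the plane. We study its complexity when the disutilities are multiples, with weights in $(0,1]$, of a fixed convex nondecreasing piecewise polynomial $f$. Distances are measured in an $\ell_p$-norm, the data are rational, and a feasible point with a known stability margin is given. A location with absolute error $\varepsilon$ can be found in time $\exp(2\sqrt{\ln n\,\ln(1/\varepsilon)})$ times a polynomial in the input length and $\ln(1/\varepsilon)$. If $f$ is a polynomial, the first factor can be dropped. For every other $f$ the problem is #P-hard, and under the exponential time hypothesis the constant 2 cannot be made arbitrarily small. The same upper and lower bounds hold for the waiting time distribution of an M/G/1 queue with $n$ service times.

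*Key words:* Location theory, min–max programming, M/G/1 queue, transform inversion, computational complexity.

## 1. Introduction

Frenk, Gromicho and Zhang [11] proved that a deep cut ellipsoid algorithm converges geometrically, and applied it to a convex location model in which customers wait in a queue. They noted that the objective has a closed form for polynomial disutilities, but not in general. How long, then, does it take to solve the model if the disutility is, say, the time by which a response misses a deadline? Our answer has two parts, and both involve the quantity

$$\mathcal T(n,\varepsilon):=\exp\sqrt{\ln n\,\ln(1/\varepsilon)}.$$

Section 2 deals with the queue. It gives an algorithm that evaluates the waiting time distribution of any stable M/G/1 queue with $n$ rational service times and rates, with absolute error $\varepsilon$, in time $\mathrm{poly}\cdot\mathcal T^2$. Since $\mathcal T^2\le n^{1/\delta}\varepsilon^{-\delta}$ for every $\delta>0$, this grows more slowly than any power of $1/\varepsilon$.

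Section 3 deals with the location problem for a fixed convex piecewise polynomial disutility, under the assumptions of Subsection 3.1. The same running time is obtained there. Unless the disutility is a polynomial, we also show that finding the location is #P-hard, and that the exponential time hypothesis excludes time $\mathrm{poly}\cdot\mathcal T^{\delta}$ for some $\delta>0$. Under that hypothesis, the best exponent of the running time for accuracy $n^{-a}$ therefore has order $\sqrt a$.

Throughout, algorithms are deterministic and time is counted in bit operations. We take $n\ge2$ and $0<\varepsilon\le\frac12$. The binary length of the instance is $L$, and "poly" stands for a polynomial in $L$ and $\ln(1/\varepsilon)$.

## 2. The waiting time distribution

We first recall the available methods and the classical formulas that we need.

### 2.1. Overview

The stationary M/G/1 waiting time distribution is also the survival probability in the classical risk model, and its computation has a long history. There is an explicit alternating series (cf. [17]). For discrete service times it has a term for every combination of service times that fits below the argument, so its length can be exponential in $L$. Discretization gives rigorous upper and lower bounds (cf. [7, 8]), at a cost that grows like a power of $1/\varepsilon$. The same growth occurs in the scheme of Li and Shi [14], which treats finite sums of random variables with relative error. Numerical transform inversion (cf. [1]) works best for smooth functions, whereas here a sum of $k$ service times produces a jump in the $k$th derivative. We know of no earlier method that achieves time $L^{O(1)}\varepsilon^{-\delta}$ for every fixed $\delta>0$.

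Let customers of class $j=1,\dots,n$ arrive according to independent Poisson processes $\mathcal N_j$ with rates $\lambda_j>0$. They need service times $s_j\ge0$ and are served in order of arrival. Put

$$\lambda:=\sum_j\lambda_j,\qquad \rho_j:=\lambda_js_j,\qquad \rho=\rho(s):=\sum_j\rho_j,\qquad \mu_l:=\sum_j\lambda_js_j^l .$$

For $\rho<1$ the stationary waiting time can be represented as (cf. [2])

$$W=W(s):=\sup_{u\ge0}\Big(\sum_j s_j\mathcal N_j(u)-u\Big). \tag{1}$$

On every sample path this is convex and nondecreasing in $s$. The only atom of $W$ is at $0$ and has mass $1-\rho$. For $\operatorname{Re}z>0$ the Pollaczek–Khinchine formula reads

$$\widehat W(z):=\mathsf Ee^{-zW}=\frac{1-\rho}{\phi(z)},\qquad \phi(z):=1-\sum_j\lambda_j\frac{1-e^{-zs_j}}{z}. \tag{2}$$

The moments satisfy the recursion of Takács (cf. [18])

$$\mathsf EW^k=\frac1{1-\rho}\sum_{l=1}^k\binom kl\frac{\mu_{l+1}}{l+1}\,\mathsf EW^{k-l}. \tag{3}$$

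### 2.2. Analysis and description of the algorithm

Fix an integer $r\ge0$. Given rational $\lambda_j$, $s_j$ and $t>0$ with $\rho<1$, we want to compute

$$F_r(t):=\mathsf E\big[(1-W/t)^r;\,W\le t\big].$$

In particular $F_0$ is the distribution function. By changing the unit of time we may assume $t=1$.

The function $u\mapsto\mathsf E[(u-W)^r;\,0<W\le u]$ is continuous and has Laplace transform $r!\,(\widehat W(z)-(1-\rho))z^{-r-1}$. By (2) and $|\widehat W|\le1$,

$$|\widehat W(z)-(1-\rho)|=|\widehat W(z)|\,|1-\phi(z)|\le 2\lambda/|z|. \tag{4}$$

The transform is therefore integrable on the line $z=1+i\xi$, and Fourier inversion gives

$$F_r(1)=1-\rho+\frac{r!}{\pi}\operatorname{Re}\int_0^\infty e^z\,\frac{\widehat W(z)-(1-\rho)}{z^{r+1}}\,d\xi . \tag{5}$$

We shall cut this line into cells. On each cell the short service times contribute a slowly varying factor, which we replace by a polynomial. The long ones cause oscillation, but stability forces them to be rare, so only a few of them need to be combined. The resulting products of polynomials and exponentials are integrated exactly, as in Filon's quadrature [10].

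To make this work uniformly in the load we need an estimate for the entire function

$$g(w):=1-\frac{1-e^{-w}}{w}=\int_0^1(1-e^{-wu})\,du .$$

**Lemma 2.2.1.** *If $\operatorname{Re}w\ge0$ and $\operatorname{Im}w\ge0$, then $\operatorname{Re}g(w)\ge0$ and*

$$\operatorname{Re}g(w)+\operatorname{Im}g(w)\ge\tfrac17\min\{1,|w|\}.$$

**Proof.** Write $w=a+ib$. The integral shows that $\operatorname{Re}g\ge0$. Also $\operatorname{Im}g\ge0$. This is clear for $b=0$, and for $b>0$ integration by parts gives

$$b\operatorname{Im}g(w)=e^{-a}(1-\cos b)+a\int_0^1e^{-au}(1-\cos bu)\,du .$$

Hence the harmonic function $v:=\operatorname{Re}g+\operatorname{Im}g$ is at least $|g|$ on the quadrant. For $|w|\le1$ the power series of $g$ yields

$$|g(w)|\ge|w|\Big(\frac12-\sum_{k\ge3}\frac1{k!}\Big)=(3-e)|w|\ge\frac{|w|}7 .$$

For $a\ge1$ we have $v(a)\ge g(1)=1/e$. For $b\ge1$ we have $v(ib)\ge1-(\sin b)/b\ge1-\sin1>\frac17$. Finally, $v\to1$ as $w\to\infty$ in the quadrant. The minimum principle now gives $v\ge\frac17$ on the part of the quadrant where $|w|\ge1$. □

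Let $H\ge2$ be an integer. For $b=0,1,\dots$ divide the *band* $2^b-1\le\xi\le2^{b+1}-1$ into $320H$ *cells* of length $\Delta:=2^b/(320H)$. Consider one cell, with lower end $z_0=1+i\xi_0$, and let $\mathcal D$ be the disc $|z-z_0|\le2\Delta$. Since $|z_0|\ge2^b/\sqrt2$,

$$2\Delta\le|z_0|/20,\qquad |z|\ge2^{b-1}\ \text{ on }\mathcal D. \tag{6}$$

The *long* classes for this cell form the set $I:=\{j:s_j>1/(40\Delta)\}$. Their total rate $\lambda_I$ and total load $\rho_I$ satisfy

$$\lambda_I\le40\Delta\,\rho_I . \tag{7}$$

Deleting them from $\phi$ leaves

$$\phi_0(z):=1-\sum_{j\notin I}\lambda_j\frac{1-e^{-zs_j}}z=1-\rho+\rho_I+\sum_{j\notin I}\rho_j\,g(zs_j).$$

The disc $\mathcal D$ may reach far into the left half-plane. Nevertheless $\phi_0$ has no zero in it.

**Lemma 2.2.2.** *On $\mathcal D$ we have $|\phi_0(z)|\ge\frac12(1-\rho+\rho_I)$.*

**Proof.** Put $\Sigma:=\sum_{j\notin I}\rho_j\min\{1,|z_0|s_j\}$. Lemma 2.2.1 gives both

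$$|\phi_0(z_0)|\ge1-\rho+\rho_I\quad\text{and}\quad|\phi_0(z_0)|\ge\frac{\operatorname{Re}\phi_0(z_0)+\operatorname{Im}\phi_0(z_0)}{\sqrt2}\ge\frac{\Sigma}{10}.$$

For $z\in\mathcal D$ and $j\notin I$, the definition of $I$ and (6) give $|z-z_0|s_j\le\frac1{20}\min\{1,|z_0|s_j\}$. Moreover $|g'(w)|=|\int_0^1ue^{-wu}du|\le1$ for $\operatorname{Re}w\ge-\frac1{20}$. Hence $|\phi_0(z)-\phi_0(z_0)|\le\Sigma/20\le\frac12|\phi_0(z_0)|$. □

Now define

$$A(z):=\frac{1-\rho}{\phi_0(z)},\qquad B(z):=\frac{\lambda_I}{z\phi_0(z)},\qquad D(z):=\sum_{j\in I}\frac{\lambda_j}{\lambda_I}(1-e^{-zs_j}),$$

with $B=D=0$ if $I$ is empty. By Lemma 2.2.2, (6) and (7),

$$|A|\le2\ \text{ and }\ |B|\le\frac1{2H}\ \text{ on }\mathcal D,\qquad |D|\le2\ \text{ on the cell}. \tag{8}$$

Since $\phi=\phi_0\,(1-BD)$, we have for every integer $K\ge0$

$$\frac{\widehat W-(1-\rho)}{z^{r+1}}=\sum_{k=0}^KU_kD^k+\frac{\widehat W\,(BD)^{K+1}}{z^{r+1}}, \tag{9}$$

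where $U_0:=(A-(1-\rho))z^{-r-1}$ and $U_k:=AB^kz^{-r-1}$ for $k\ge1$. By the multinomial theorem, $D^k$ is a rational linear combination of at most $\binom{n+k}k$ exponentials $e^{-z\sigma}$. Here each $\sigma$ is a sum of at most $k$ service times.

With integer parameters $H,K,N,Q$ the algorithm is as follows.

*Step 0.* Rescale time so that $t=1$. Perform Steps 1–3 for every cell of the bands $b=0,\dots,Q-1$.

*Step 1.* Determine the long classes.

*Step 2.* For $k\le K$ compute the Taylor polynomial $\widetilde U_k$ of $U_k$ at $z_0$ of degree $N$.

*Step 3.* Expand the powers of $D$ and integrate $e^z\sum_{k\le K}\widetilde U_kD^k$ over the cell, term by term.

*Step 4.* Substitute the sum of these integrals for the integral in (5).

### 2.3. Error bound and running time

**Theorem 2.3.1.** *Fix $r\ge0$. For rational $\lambda_j>0$, $s_j\ge0$ and $t>0$ with $\rho<1$, the number $F_r(t)$ can be computed with absolute error at most $\varepsilon$ in time $\mathrm{poly}\cdot\mathcal T(n,\varepsilon)^2$. If $n$ is also fixed, time $\mathrm{poly}$ suffices.*

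**Proof.** Implied constants depend only on $r$. By (4), the omitted bands contribute $O(\lambda2^{-Q})$ to (5).

Consider a cell of band $b$. By (6) and (8), the last term of (9) is $O(2^{-b}H^{-K-1})$ on the cell, and $|U_k|=O(2^{-b}(2H)^{-k})$ on $\mathcal D$. The cell lies within half the radius of $\mathcal D$ from $z_0$. Cauchy's estimates therefore give, on the cell,

$$\sum_{k\le K}|U_k-\widetilde U_k|\,|D|^k=O\Big(2^{-N}2^{-b}\sum_{k\ge0}H^{-k}\Big)=O(2^{-N}2^{-b}).$$

Band $b$ has length $2^b$, and $|e^z|=e$. So the total error is

$$O\big(\lambda2^{-Q}+Q2^{-N}+QH^{-K-1}\big).$$

It is at most $\varepsilon/2$ for suitable $Q,N\le\mathrm{poly}$ and $H=O(Q\varepsilon^{-1/(K+1)})$.

Next let $K=O(\ln(1/\varepsilon))$. We check that polynomially many bits suffice for the arithmetic. The endpoints of the cells and the coefficients of $D^k$ are rationals of length poly. The first $N+1$ Taylor coefficients of $\phi_0$ and $1/z$ are explicit and bounded by $2^{\mathrm{poly}}$, and $|\phi_0(z_0)|\ge1-\rho\ge2^{-\mathrm{poly}}$. Modulo $(z-z_0)^{N+1}$,

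$$\frac1{\phi_0}=\frac1{\phi_0(z_0)}\sum_{l=0}^N\Big(1-\frac{\phi_0}{\phi_0(z_0)}\Big)^l .$$

Step 2 thus consists of polynomially many truncated products, each losing polynomially many bits.

In Step 3 we integrate a polynomial times $e^{(1-\sigma)z}$. Either $\sigma=1$, or repeated integration by parts gives a closed form involving at most $N+1$ divisions by the rational $1-\sigma$. All exponentials have arguments with real part at most 1. Each term can hence be evaluated with error $2^{-\mathrm{poly}}$ in time poly, however fast it oscillates.

There are $320HQ$ cells, so the running time is

$$\mathrm{poly}\cdot\binom{n+K}{K}\,\varepsilon^{-1/(K+1)}. \tag{10}$$

For $K=\lfloor\sqrt{\ln(1/\varepsilon)/\ln n}\rfloor$ we have $\binom{n+K}K\le2n^K\le2\mathcal T$ and $\varepsilon^{-1/(K+1)}\le\mathcal T$. For fixed $n$ take $K=\lceil\ln(1/\varepsilon)\rceil$ and use $\binom{n+K}K\le(K+1)^n$. □

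Observe that $1/(1-\rho)$, $\lambda t$ and the ratios of the service times enter the bound only through the input length.

## 3. The location problem

Suppose an ambulance should reach each caller within $T$ minutes and is charged for lateness. The disutility $(u-T)_+$ of a response time $u$ is convex, so the choice of the depot is a convex program in two variables. We shall see that the single breakpoint changes the complexity of this program.

Location models with a mobile M/G/1 server go back to Berman, Larson and Chiu [4]. A min–max version with expected response times is studied in [5], and constraints on waiting times at fixed facilities in [3]. The model with general disutilities is that of [11]. Hardness of counting is known to obstruct highly accurate solutions of other stochastic problems, such as two-stage programs [12] and stochastic scheduling [15]. We are not aware of earlier complexity bounds for the present model with a disutility that is not a polynomial.

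### 3.1. The model and an upper bound

Fix an $\ell_p$-norm on $\mathbb R^2$, with $p\ge1$ rational or infinite, and a function $f$ of the following kind. Constants may depend on both.

**Assumption 3.1.1.** The function $f:[0,\infty)\to[0,\infty)$ is convex and nondecreasing, and $f(0)=0$. It consists of finitely many polynomial pieces with rational coefficients and breakpoints.

Such a function is continuous, so it can be written as

$$f(u)=f_0(u)+\sum_l\gamma_l\,(T_l-u)_+^{r_l} \tag{11}$$

with a polynomial $f_0$, rational $\gamma_l$ and $T_l>0$, and integers $r_l\ge1$.

An instance consists of rational demand points $\boldsymbol x_j$, rates $\lambda_j>0$ and weights $w_j\in(0,1]$, for $j=1,\dots,n$. Demand points may coincide. Lengths are scaled so that the server has unit speed. It returns to the depot $\boldsymbol x$ after every call, so $s_j(\boldsymbol x)=2\|\boldsymbol x-\boldsymbol x_j\|$. Put

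$$C(s):=\max_jw_j\,\mathsf Ef\big(W(s)+\tfrac12s_j\big),\qquad c_{\max}(\boldsymbol x):=C(s(\boldsymbol x)).$$

By (1), $C$ is convex and nondecreasing. Hence $c_{\max}$ is convex, as stated in [11]. The problem is

$$(\mathrm P)\qquad c^*:=\inf\{c_{\max}(\boldsymbol x):\boldsymbol x\in\Omega\},\qquad\Omega:=\{\boldsymbol x:\rho(s(\boldsymbol x))<1\}.$$

A point $\boldsymbol x\in\Omega$ is *$\varepsilon$-optimal* if $c_{\max}(\boldsymbol x)\le c^*+\varepsilon$.

**Assumption 3.1.2.** The instance includes a rational point $\boldsymbol x_0$ and a rational $\eta_0>0$ with $\rho(s(\boldsymbol x_0))\le1-\eta_0$.

The triangle inequality gives $2\lambda\|\boldsymbol x-\boldsymbol x_0\|<2$ on $\Omega$. So $\Omega$ lies in the square $X:=\boldsymbol x_0+[-1/\lambda,1/\lambda]^2$.

Theorem 2.3.1 lets us afford function values with error $\varepsilon/\mathrm{poly}$, but not with error $\varepsilon2^{-L}$. We therefore use a nested line search, whose tolerance to errors does not depend on the scaling of the instance. It needs an objective that is finite on all of $X$.

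**Lemma 3.1.1.** *There are a finite convex function $\Phi$ on $\mathbb R^2$ and a rational $M\ge1$, computable in time $\mathrm{poly}$, with the following properties.*

(i) *$\min_X\Phi\le c^*+\varepsilon/2$, and every $\boldsymbol x$ with $\Phi(\boldsymbol x)\le c^*+\varepsilon$ is $\varepsilon$-optimal.*

(ii) *On $X$, the function $\Phi$ has Lipschitz constant $23M\lambda$ in each coordinate.*

(iii) *For $0<\zeta<1$ and rational $\boldsymbol x\in X$, computing $\Phi(\boldsymbol x)$ within $\zeta$ reduces in polynomial time to computing $C$ within $\zeta/24$ at one rational vector.*

**Proof.** If $\rho(s)\le1-\eta$, then $s_j\le1/\lambda_j$. By (3) and the polynomial growth of $f$, we can compute an integer bound $\bar C(\eta)\ge1$ for $C$ on this set, of length polynomial in $L$ and $\ln(1/\eta)$. Put

$$\eta:=\frac{\varepsilon\eta_0}{2\bar C(\eta_0)}\le\frac14,\qquad M:=\frac{2\bar C(\eta^2)}\eta .$$

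If $\rho(y)\le1-\eta$, then $\rho((1+\eta)y)\le1-\eta^2$. Convexity thus gives

$$C(\theta y)\le C(y)+M(\theta-1)\qquad(1\le\theta\le1+\eta). \tag{12}$$

Let $\theta(s):=\max\{1,\rho(s)/(1-\eta)\}$. On the convex set $\{s\ge0,\ \theta\ge\theta(s)\}$ consider

$$\Psi(s,\theta):=\theta\,C(s/\theta)+M(\theta-1).$$

This function is convex, being a perspective function plus an affine one, and it is nondecreasing in $s$. It is also nondecreasing in $\theta$. Indeed, for $\theta\le\theta'\le(1+\eta)\theta$, inequality (12) with $y=s/\theta'$ gives $\theta C(s/\theta)\le\theta'C(s/\theta')+M(\theta'-\theta)$. Therefore

$$\widetilde C(s):=\Psi(s,\theta(s))=\min_\theta\Psi(s,\theta)$$

is finite, convex and nondecreasing on the nonnegative orthant. Define $\Phi(\boldsymbol x):=\widetilde C(s(\boldsymbol x))$.

(i) Move any point of $\Omega$ a fraction $\eta/\eta_0$ of the way to $\boldsymbol x_0$. This raises $c_{\max}$ by at most $\varepsilon/2$ and leads to a point with load at most $1-\eta$, where $\Phi=c_{\max}$. The first claim follows. If $\Phi(\boldsymbol x)\le c^*+\varepsilon$, then $\theta=\theta(s(\boldsymbol x))$ satisfies $M(\theta-1)\le2\bar C(\eta^2)$, that is, $\theta\le1+\eta$. Hence $\boldsymbol x\in\Omega$, and (12) gives $c_{\max}(\boldsymbol x)\le\Phi(\boldsymbol x)$.

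(ii) If $\rho(s)\le9$, then $\theta(s)\le12$ and $0\le\widetilde C(s)\le23M$. The load is at most 5 on $X$, and at most 9 on the concentric square of twice the size. Convexity gives the Lipschitz bound.

(iii) Let $\delta:=\zeta/(46M)$. Round $s=s(\boldsymbol x)$ up to a rational $s'\le s+(\delta/\lambda)\mathbf 1$. Then

$$0\le\widetilde C(s')-\widetilde C(s)\le\delta\,\widetilde C(s+\mathbf 1/\lambda)\le\zeta/2 .$$

Since $\theta(s')\le12$, it remains to compute $C(s'/\theta(s'))$ within $\zeta/24$. □

**Theorem 3.1.1.** *Under Assumptions 3.1.1 and 3.1.2, an $\varepsilon$-optimal point of $(\mathrm P)$ can be found in time $\mathrm{poly}\cdot\mathcal T(n,\varepsilon)^2$. If $f$ is a polynomial, or if $n$ is fixed, time $\mathrm{poly}$ suffices.*

**Proof.** Choose $N\le\mathrm{poly}$ such that $46M(2/3)^N\le\zeta:=\varepsilon/(2(2N+3)^2)$.

Let $\varphi$ be convex and $23M\lambda$-Lipschitz on an interval of length $2/\lambda$, and suppose its values are available within $\zeta'\ge\zeta$. Compare the approximate values at the two trisection points, and discard the outer third next to the larger one. By convexity, $\varphi$ on the discarded third is at least its value at the adjacent trisection point minus $2\zeta'$. So the minimum over the current interval rises by at most $2\zeta'$. After $N$ steps, every remaining point has a value within $(2N+1)\zeta'$ of $\min\varphi$.

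Apply this search to the second coordinate of $\Phi$ on $X$, with $\zeta'=\zeta$. It evaluates the minimum over that coordinate within $(2N+2)\zeta$. This minimum is convex in the first coordinate and has the same Lipschitz constant, so the search applies to it as well. With $O(N^2)$ evaluations of $\Phi$ we obtain a point whose value exceeds $\min_X\Phi$ by at most $(2N+3)^2\zeta=\varepsilon/2$. It is $\varepsilon$-optimal by Lemma 3.1.1.

It remains to evaluate $C$. By (11),

$$\mathsf Ef(W+d)=\mathsf Ef_0(W+d)+\sum_{l:\,T_l>d}\gamma_l(T_l-d)^{r_l}F_{r_l}(T_l-d).$$

The first term is given exactly by (3), and it is the only one if $f$ is a polynomial. The other terms have bounded coefficients, so we apply Theorem 2.3.1 with accuracy $\varepsilon/q$ for some $q\le\mathrm{poly}$. Finally,

$$\mathcal T(n,\varepsilon/q)^2\le\mathcal T(n,\varepsilon)^2\exp\big(2\sqrt{\ln n\ln q}\big)\le nq\,\mathcal T(n,\varepsilon)^2. \qquad\square$$

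### 3.2. A matching lower bound

In this subsection $f$ satisfies Assumption 3.1.1 and is not a polynomial. All constants depend only on $f$ and are taken rational. We first show that nearly optimal locations reveal values of the expected disutility. We then show that these values count sums of service times. The second step is related to Dyer and Frieze's extraction of knapsack counts from volumes [9].

Let $T$ be the last point at which the polynomial piece of $f$ changes. Then $f=f_0$ on $[T,\infty)$. For some $0<t_0\le\min\{1,T/2\}$,

$$f(T-y)=f_0(T-y)+R(y)\qquad(0\le y\le t_0), \tag{13}$$

where $R$ is a polynomial with lowest term $\gamma y^r$, $\gamma\ne0$ and $r\ge1$. Write $f'$ for the right derivative. Choose $U\ge T$ with $f(U)>0$ and $\beta:=f'(U)>0$.

Given rational $s_1,\dots,s_m,t\in(0,t_0]$ and $w\in(0,1]$, place $m+2$ demand points on the first coordinate axis:

| Demand point | Position | Rate | Weight |
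|---|---|---|---|
| coding point $j=1,\dots,m$ | $-s_j/2$ | $\alpha/m$ | $1$ |
| probe | $-(T-t)$ | $\alpha$ | $1$ |
| counterweight | $U+1$ | $\alpha'$ | $w$ |

The constants $0<\alpha'\le\alpha\le1/(12U+18)$ are chosen below. The load is at most $\frac12$ whenever all service times are at most $2U+3$. In particular Assumption 3.1.2 holds with $\boldsymbol x_0=\boldsymbol 0$ and $\eta_0=\frac12$. With $W$ and $\rho$ referring to the depot $\boldsymbol 0$, put

$$J(t):=\frac{\mathsf E[R(t-W);\,W\le t]}{1-\rho},\qquad\sigma:=\tfrac12\min_{j\le m}s_j .$$

**Lemma 3.2.1.** *The constants $\alpha,\alpha'$ and a constant $\kappa>0$ can be chosen so that, for $0<\zeta\le\sigma$, the number $J(t)$ is computable within $O(\zeta)$, in polynomial time, from $\kappa\zeta$-optimal points of $\lceil\log_2(1/\zeta)\rceil$ of the above instances.*

**Proof.** For vectors of service times $0\le y\le y'\le(2U+3)\mathbf 1$ and for $0\le d\le U+2$, we claim that

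$$0\le\mathsf Ef(W(y')+d)-\mathsf Ef(W(y)+d)\le\kappa_0\sum_j\lambda_j(y_j'-y_j), \tag{14}$$

with $\kappa_0$ independent of $\alpha$ and $\alpha'$. Take a polynomial $q$ with $q'(u)\ge f'(u+U+2)$ for $u\ge0$. By (1) we have $W(y)\le W(y')$, so the difference in (14) lies between 0 and $\mathsf Eq(W(y'))-\mathsf Eq(W(y))$. By (3), $\mathsf Eq(W(y))$ is a fixed polynomial in $1/(1-\mu_1)$ and finitely many $\mu_l$. These quantities are bounded, and $\partial\mu_l/\partial y_j=O(\lambda_j)$. This proves (14).

Now put the depot at $(x,0)$ with $|x|\le\sigma$, noting that $\sigma\le\min\{\frac12,\frac T4\}$. Let $G_1(x)$ and $G_2(x)$ be the unweighted expected disutilities of the probe and the counterweight. No coding point is farther away than the probe, so

$$c_{\max}(x,0)=\max\{G_1(x),\,wG_2(x)\}.$$

As $x$ grows, the service time of the counterweight falls at rate 2 and all the others rise at rate 2. The probe has service time at least $T/2$. Hence (1) gives $\mathsf P(W\ge U)\ge\pi_0$ for some $\pi_0>0$ depending only on $f$ and $\alpha$.

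Change the travel time and the service times one after the other and use (14). The difference quotients of $G_1$ are then seen to be at least $\beta\pi_0-2\kappa_0\alpha'$, and those of $G_2$ at most $-\beta+4\kappa_0\alpha$. Choose first $\alpha\le\beta/(8\kappa_0)$ and then $\alpha'\le\beta\pi_0/(4\kappa_0)$. Now $G_1$ increases and $G_2$ decreases. The absolute values of their difference quotients lie between positive constants $\kappa_1$ and $\kappa_2$, the upper bound coming from (3) and (14).

The number $G_2(0)=\mathsf Ef_0(W+U+1)$ is known exactly by (3). It lies between $f(U)$ and a constant. Since $\pi_0f(U)\le G_1(0)\le G_2(0)$, the ratio $\omega:=G_1(0)/G_2(0)$ lies in $[\omega_0,1]$ for a constant $\omega_0>0$. We locate $\omega$ by bisection over $w\in[\omega_0,1]$. Put

$$\kappa_3:=\min\{1,f(U)/(2\kappa_2)\},\qquad\kappa:=\min\{1,\omega_0\kappa_1\kappa_3/2\}.$$

Projection onto the axis increases no distance to a demand point, so it preserves $\kappa\zeta$-optimality.

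Suppose $w\le\omega-\zeta$. Then $G_1(0)-wG_2(0)\ge\zeta f(U)$, so $G_1\ge wG_2$ still holds at $-\kappa_3\zeta$. Consequently

$$c_{\max}(-\kappa_3\zeta,0)\le c_{\max}(0,0)-\kappa_1\kappa_3\zeta .$$

By convexity, $c_{\max}(x,0)\ge c_{\max}(0,0)$ for all feasible $x\ge0$. Every $\kappa\zeta$-optimal point thus has a negative first coordinate. If $w\ge\omega+\zeta$, the same argument at $+\kappa_3\zeta$, with a decrease of at least $\omega_0\kappa_1\kappa_3\zeta$, shows that this coordinate is positive.

The sign of the first coordinate therefore certifies either $\omega<w+\zeta$ or $\omega>w-\zeta$. Bisection finds $\omega$ within $2\zeta$, and hence $G_1(0)$ within $O(\zeta)$. By (13),

$$G_1(0)=\mathsf Ef_0(W+T-t)+(1-\rho)J(t).$$

The first term is known by (3), and $\rho\le\frac12$. □

For integers $k\ge1$, $m,Y\ge2$ and $y,y_1,\dots,y_m\in[0,Y]$, let

$$Z:=\#\{(j_1,\dots,j_k):y_{j_1}+\dots+y_{j_k}=y\},\qquad\ell:=k\ln Y+k^2\ln(km).$$

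The next lemma recovers $Z$ from only $O(\ell)$ digits of accuracy. This economy is what makes the lower bound match the algorithm.

**Lemma 3.2.2.** *The number $Z$ can be computed, in time polynomial in $m$ and $\ell$, from $\varepsilon$-optimal points of $O(\ell^2)$ instances of $(\mathrm P)$. These have $m+2$ collinear demand points and length $O(m\ell)$, and $\ln(1/\varepsilon)=O(\ell)$. The same holds with these points replaced by values of $F_0$, within $\varepsilon$, for queues with $m$ classes and load at most $\frac12$.*

**Proof.** By (2), the Laplace transform of $\mathsf P(W\le u)/(1-\rho)$ equals, for $z>2\lambda$,

$$\frac1{z-\lambda+\sum_j\lambda_je^{-zs_j}}=\sum_{l\ge0}\frac{\big(-\sum_j\lambda_je^{-zs_j}\big)^l}{(z-\lambda)^{l+1}},$$

where $j$ runs over all classes. Termwise inversion gives the classical series mentioned in Subsection 2.1. The probe and the counterweight have service times above $t_0$, so for $u\le t_0$ the series reads

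$$\frac{\mathsf P(W\le u)}{1-\rho}=\sum_{l\ge0}\Big(-\frac\alpha m\Big)^l\sum_{S\le u}\frac{(u-S)^l}{l!}e^{\lambda(u-S)} . \tag{15}$$

The inner sum runs over the $l$-tuples of coding points, and $S$ is the total service time of the tuple. Note that $\lambda=2\alpha+\alpha'$ does not depend on $t$. Since $\mathsf E[R(t-W);W\le t]=\int_0^tR'(t-u)\mathsf P(W\le u)\,du$, we obtain

$$J(t)=\sum_{l\ge0}\Big(-\frac\alpha m\Big)^l\sum_{S\le t}\chi_l(t-S),\qquad\chi_l(v):=\frac1{l!}\int_0^vR'(v-u)u^le^{\lambda u}du . \tag{16}$$

The functions $\chi_l$ are entire. Uniformly in $l$, for complex $|v|\le2$ and real $0<h\le1$,

$$|\chi_l(v)|=O(2^l/l!),\qquad\chi_l(h)=\frac{\gamma\,r!}{(l+r)!}h^{l+r}(1+O(h)). \tag{17}$$

Encode the integers by

$$Y':=kY+1,\qquad\tau:=\frac{t_0}{(k+2)Y'},\qquad s_j:=\tau(Y'+y_j),\qquad t^*:=\tau(kY'+y).$$

Then $\tau\le s_j\le t_0$ and $\tau\le t^*\le t_0-\tau$. All sums $S$ are multiples of $\tau$. Since $Y'>kY$, only tuples of length $k$ can have $S=t^*$, and exactly $Z$ of them do. Hence for real $|t-t^*|<\tau$,

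$$J(t)=J_0(t)+(-\alpha/m)^kZ\,\chi_k\big((t-t^*)_+\big), \tag{18}$$

where the entire function $J_0$ is the sum of the terms of (16) with $S<t^*$. By (17), $|J_0|=O(\sum_l(2\alpha)^l/l!)=O(1)$ within distance 1 of $[0,1]$. Cauchy's estimates give $|J_0^{(N)}|=O(N!)$ on $[0,1]$ for every $N$.

With a small constant $\kappa_4<1$, put

$$N:=k+r+1,\qquad h:=\frac{\kappa_4\,\tau\,(\alpha/m)^k}{(N!)^2},\qquad\zeta:=(h/2)^N\le\sigma .$$

Use Lemma 3.2.1 to compute the difference

$$\sum_{i=0}^N(-1)^i\binom Ni J(t^*+h-ih)$$

with error $O(2^N\zeta)=O(h^N)$. All nodes are within $\tau$ of $t^*$, and only the first exceeds $t^*$. By (18), the computed number is

$$(-\alpha/m)^kZ\chi_k(h)+O(N!\,h^N).$$

Divide it by $(-\alpha/m)^k\gamma\,r!\,h^{k+r}/(k+r)!$. By (17) and $Z\le m^k$, the quotient is

$$Z+O\big((N!)^2(m/\alpha)^kh\big)=Z+O(\kappa_4).$$

For small $\kappa_4$, rounding gives $Z$. The stated sizes follow from $\ln(1/\zeta)=N\ln(2/h)=O(\ell)$.

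For the last assertion, keep only the coding classes and take $t_0=1$ and $\lambda=\alpha=\frac12$. Let $J:=F_0/(1-\rho)$. By (15), the argument applies with $\chi_l(v)=v^le^{\lambda v}/l!$, $r=0$ and $\gamma=1$. □

We use the exponential time hypothesis (ETH) in the following form, which is equivalent to the usual one by the sparsification lemma [13]. There is a $\delta_0>0$ such that satisfiability of 3-CNF formulas with $q$ variables and clauses in total cannot be decided in time $O(2^{\delta_0q})$. Its consequence for sums of $k$ numbers is due to Pătraşcu and Williams [16]. We include the standard grouping argument because we need the sizes of the numbers and an exact count.

**Theorem 3.2.1.** *Let $f$ satisfy Assumption 3.1.1 and not be a polynomial. Consider the task of finding an $\varepsilon$-optimal point of $(\mathrm P)$, even for collinear demand points with $\eta_0=\frac12$.*

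(i) *With $\varepsilon$ given in binary, the task is #P-hard under Turing reductions.*

(ii) *Under ETH there is a $\delta>0$ such that, for every sufficiently large integer $a$, the task with $\varepsilon=n^{-a}$ cannot be performed in time $O(L^{2\delta\sqrt a})$. In particular, no algorithm performs it for all $\varepsilon$ in time $\mathrm{poly}\cdot\mathcal T(n,\varepsilon)^\delta$.*

*Both statements also hold for computing $\mathsf P(W\le t)$ within $\varepsilon$ in an M/G/1 queue with $n$ service times and load at most $\frac12$.*

**Proof.** The reduction in [6, Section 34.5.5] turns a 3-CNF formula with $q$ variables and clauses in total into $2q$ integers and a target $y_*$, all below $10^q$. The subsets with sum $y_*$ correspond bijectively to the satisfying assignments, since an assignment determines the slack items of each clause.

For $k\le2q$, split the integers into groups $i=0,\dots,k-1$ of size at most $\lceil2q/k\rceil$. Put $Y_0:=2kq10^q$. For every subset of group $i$, list its sum plus $2^iY_0$. Take the target $y:=(2^k-1)Y_0+y_*$.

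A sum of $k$ subset sums is less than $Y_0$. Also, $k$ powers of two add up to $2^k-1$ only if they are $1,2,\dots,2^{k-1}$. Hence $Z$ is $k!$ times the number of satisfying assignments. The length $m$ of the list and the bound $Y:=2^kY_0$ satisfy

$$2^{2q/k}\le m\le2k\,2^{2q/k},\qquad\ln Y=O(q).$$

For $k=2q$, both $m$ and $\ell$ are polynomial in $q$. Counting satisfying assignments is #P-complete [19], so Lemma 3.2.2 gives (i).

For fixed $k$ and large $q$ we have $m\ge k$ and $\ln Y=O(k\ln m)$, so $\ell=O(k^2\ln m)$. Accuracy $n^{-\kappa_5k^2}$ therefore suffices in Lemma 3.2.2, with $\kappa_5$ independent of $k$. Given $a\ge\kappa_5$, take $k:=\lfloor\sqrt{a/\kappa_5}\rfloor$, so that $\sqrt a\le2k\sqrt{\kappa_5}$.

The instances have length $L=O(m\ell)$. An algorithm with running time $O(L^{2\delta\sqrt a})$ would thus decide satisfiability, up to a factor polynomial in $q$, in time

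$$2^{8\delta\sqrt{\kappa_5}\,q}+2^{O(q/k)} .$$

This contradicts ETH if $8\delta\sqrt{\kappa_5}<\delta_0$ and $a$ is large. The second claim of (ii) follows from $\mathcal T(n,n^{-a})=n^{\sqrt a}\le L^{\sqrt a}$. The statements about $\mathsf P(W\le t)$ follow in the same way from the last assertion of Lemma 3.2.2. □

**Remarks.** 1. Unless all functions in #P are computable in polynomial time, Theorems 3.1.1 and 3.2.1 give a dichotomy. Among the functions of Assumption 3.1.1, the polynomials singled out in [11] are exactly those for which $(\mathrm P)$ is solvable in time poly.

2. The optimal values of the hard instances are bounded by a constant. Theorem 3.2.1 therefore also covers the relative error used in [11]. The upper bounds are claimed for absolute error only.

3. The bounds match up to the constant in the exponent, which we have not determined. The hard instances use two different weights, so the lower bound does not cover the case of equal weights.
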